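# Locality Sensitive Hashing for Root Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Many set similarities $S$, including the Sørensen–Dice coefficient, are not the collision probability of any hash family. The root similarity $1-(1-S)^\alpha$ ranks pairs of sets in the same order as $S$, so one may try to hash it instead. For the rational set similarities $S_{x,y,z,z'}$, a criterion stated in the literature says that this is possible exactly when $z'\ge\frac{1+\alpha}{2}\max(x,y)$. We show that this condition is not necessary, and we study the true thresholds. We prove that (1) for $x=y$, the root similarity has a locality sensitive hashing scheme if and only if $z'\ge\alpha x$, and (2) for $y=0$, some root has such a scheme if and only if $z'>x/4$. In the second case we determine the largest exponent up to a factor of $3$. In particular, the cube root of the Sørensen–Dice distance is exactly the separation probability of a random hash function.

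## 1 Introduction

Locality sensitive hashing (LSH) reduces the search for similar item sets to the search for equal hash values. In Charikar's formulation [3], two sets must collide with probability equal to their similarity $S$. Min-hashing [2] achieves this for the Jaccard index. The definition forces $1-S$ to satisfy the triangle inequality, which excludes measures such as the Sørensen–Dice and Sokal–Sneath coefficients.

Replacing the distance $1-S$ by a root $(1-S)^\alpha$ can restore the triangle inequality without changing any nearest neighbor. Bury, Schwiegelshohn and Sorella [1] consider such roots of rational set similarities in their work on dynamic data streams. Their Theorem 4.4, which they attribute to Chierichetti and Kumar [4], states that the root similarity $S^\alpha_{x,y,z,z'}$ (with $z\le z'$) has an LSH if and only if

$$z'\ \ge\ \frac{1+\alpha}{2}\max(x,y). \tag{$\star$}$$

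They use the necessity of $(\star)$ to sketch root distances. Their Remark 4.6 then singles out the Sørensen–Dice coefficient: its distance can be sketched, although it violates $(\star)$ for every $\alpha>0$.

We ask whether this example is really an exception. Does the Sørensen–Dice coefficient have no hashable root? More generally, which rational set similarities have one?

### 1.1 Contributions

We show that $(\star)$ is not necessary. Our sharpest results concern the two classical families $x=y$ and $y=0$, which contain every rational set similarity named in [1].

For $x=y$ we give a complete characterization: the root similarity has an LSH if and only if $z'\ge\alpha x$ (Theorem 5.1). Thus every member of this family has a hashable root.

For $y=0$, a hashable root exists if and only if $z'>x/4$ (Theorem 6.1), whereas $(\star)$ would place the threshold at $x/2$. We determine the largest exponent up to a factor of $3$, and we improve on $(\star)$ throughout the range $x/4<z'<x$. For the Sørensen–Dice coefficient, the largest exponent lies between $1/3$ and $1/2$.

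Both thresholds come from one inequality. For arbitrary weights, an LSH requires

$$4z'\ \ge\ (\sqrt x-\sqrt y)^2+\alpha(\sqrt x+\sqrt y)^2$$

(Theorem 4.1). When $z$ is close enough to $z'$, this bound on $\alpha$ is tight up to a factor of $2$ (Theorem 7.1). Finally, we show that the sketching theorem of [1] remains true without $(\star)$.

All collision probabilities in this paper are exact, and the exponents do not depend on the size of the universe.

## 2 Preliminaries

Item sets are subsets of a finite nonempty universe $U$. For a pair $A,B$ we write $\Delta=|A\triangle B|$. Given $x,y\ge0$ and $0\le z\le z'$, the *rational set similarity* is

$$S_{x,y,z,z'}(A,B)=\frac{x|A\cap B|+y|\overline{A\cup B}|+z\Delta}{x|A\cap B|+y|\overline{A\cup B}|+z'\Delta},$$

with value $1$ if the denominator $Den(A,B)$ vanishes. To exclude trivial cases, **we assume $z<z'$ and $x+y>0$ throughout.** Put $D=1-S_{x,y,0,z'}$. For $0<\alpha\le1$, the *root similarity* is

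$$S^\alpha_{x,y,z,z'}=1-(1-S_{x,y,z,z'})^\alpha=1-(1-z/z')^\alpha D^\alpha. \tag{1}$$

With $w(A)=x|A|+y|\overline A|$ and $\omega=\frac{x+y}{2}-z'$, we have

$$Den(A,B)=\frac{w(A)+w(B)}{2}-\omega\Delta. \tag{2}$$

A *kernel* is a symmetric real function of pairs of item sets, viewed as a matrix. All arithmetic on kernels is entrywise. We use the Jaccard index, the Sørensen–Dice coefficient and the Hamming correlation:

$$J=\frac{|A\cap B|}{|A\cup B|},\qquad t=\frac{2|A\cap B|}{|A|+|B|},\qquad \rho=1-\frac{2\Delta}{|U|}.$$

For two empty sets, $J=t=1$. Note that $J=t/(2-t)$.

A kernel $K$ *has an LSH* if some random function $h$ satisfies $\Pr[h(A)=h(B)]=K(A,B)$ for all $A,B\subseteq U$. A similarity is *LSHable* if it has an LSH on every finite universe. For a fixed universe, let

$$\mathcal C=\{\lambda K:\lambda\ge0,\ K\text{ has an LSH}\},\qquad \mathcal M=\{\lambda(1-K):\lambda\ge0,\ K\text{ has an LSH}\}.$$

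A member of $\mathcal C$ with unit diagonal has an LSH. The following facts are standard [3, 4, 10].

**Lemma 2.1.**

1. *The sets $\mathcal C$ and $\mathcal M$ are closed convex cones. The cone $\mathcal C$ is closed under products, and its members are positive semidefinite.*
2. *If $1-V$ has an LSH, then so does $1-\lambda V^\alpha$ for all $0<\lambda,\alpha\le1$.*
3. *If $d\in\mathcal M$, then $1/(1+d)$ has an LSH.*
4. *Given vectors $u_A$, let $T(A,B)=2\langle u_A,u_B\rangle/(\|u_A\|^2+\|u_B\|^2)$, with value $1$ if both vectors vanish. Then $T$ is positive semidefinite. Moreover, $\sqrt{\sum_{k\ge1}a_k(1-T^k)}\in\mathcal M$ for all summable $a_k\ge0$.*

*Proof.* (1) A hash function matters only through the partition of $2^U$ that it induces. Hence both cones are finitely generated. The matrix of a partition is positive semidefinite, and concatenating independent hash functions multiplies their kernels.

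(2) The power series of $1-(1-K)^\alpha$ in $K$ has nonnegative coefficients with sum $1$. The factor $\lambda$ is obtained by mixing with a constant hash function.

(3) For $d=\lambda(1-K)$, expand $1/(1+\lambda-\lambda K)$ as a geometric series in $K$.

(4) On nonzero vectors,
$$T(A,B)=2\int_0^\infty\langle u_A,u_B\rangle e^{-s\|u_A\|^2}e^{-s\|u_B\|^2}\,ds,$$
and zero vectors form a separate block of ones. So $T$ and its entrywise powers are Gram matrices of unit vectors, and $\sum a_k(1-T^k)$ is a squared Euclidean distance. A Euclidean distance is proportional to the expected distance after a Gaussian projection to the line. Distance on the line is an integral of threshold cuts, each of which lies in $\mathcal M$. ∎

Part 4 applies to $T=t$, by taking characteristic vectors. By part 2 and (1), an LSH for $z=0$ and exponent $\alpha$ gives one for every $z$ and every smaller exponent. We write $\alpha^*$ for the supremum of the exponents for which $S^\alpha_{x,y,z,z'}$ is LSHable, with $\alpha^*=0$ if there are none. A positive supremum is attained, since $\mathcal C$ is closed.

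## 3 Related Work

### Hashing of Set Similarities

Chierichetti and Kumar [4] proved that a rational set similarity is LSHable exactly when its distance is a metric. They also proved that the transformations preserving LSHability of *every* similarity are, up to scaling, the probability generating functions. Neither theorem is affected by our results, since a transformation may preserve the LSHability of $J$ without doing so for every similarity.

Condition $(\star)$ is the best sufficient condition for root similarities that we know of. What we refute is its necessity as formulated in [1, Theorem 4.4]. We have not compared that formulation with the original wording of Theorems 4.8 and 4.9 of [4].

Later work relates LSHability to supermodularity [7], or measures how well a similarity without an LSH can be approximated by one that has an LSH [5, 6].

### Embeddings and Sampling

Gower and Legendre [8] studied the families $x=y$ and $y=0$ and determined when $\sqrt{1-S}$ is a metric or is Euclidean. Their Euclidean thresholds correspond to $\alpha=1$ in Theorem 4.1. The proof of that theorem follows the principle behind Schoenberg's description [9] of positive definite functions on the Hilbert sphere.

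Random parities were used for nearest neighbor search by Kushilevitz, Ostrovsky and Rabani [11]. The beta integral in Section 5 is the one that expresses Sibuya's distribution as a mixture of geometric distributions; see [14].

Lemma 6.2 applies weighted min-hashing to enlarged sets. It is a relative of the Steinhaus, or biotope, transform [10]. A recent related construction is that of Sunkara et al. [12], who thin a min-hash race with private coins. In our construction, the choices of different sets are correlated through a second LSH.

## 4 An Upper Bound on the Exponent

We first derive the necessary condition that our constructions will be measured against. Define

$$\kappa=(\sqrt x+\sqrt y)^2,\qquad \beta=1-\frac{4\omega}{\kappa}=\frac{4z'-(\sqrt x-\sqrt y)^2}{(\sqrt x+\sqrt y)^2}.$$

**Theorem 4.1.** *If $S^\alpha_{x,y,z,z'}$ is LSHable, then $\alpha\le\beta$. If moreover $y=z=0$, then also $\alpha\le z'/x$.*

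*Proof.* Fix rationals $p\in(0,1)$ and $\varepsilon>0$ and an integer $N$. For a suitable $M$ with $\varepsilon M$ an integer, an $M$-element set has subsets $A_1,\dots,A_N$ of size $pM$ whose pairwise intersections have size $p^2M$. For instance, take independent events in a product space.

Add four disjoint blocks $E_+,E_-,E'_+,E'_-$ of $\varepsilon M$ new items each. Consider the $4N$ sets $A_i\cup E_s\cup E'_{s'}$ with $s,s'\in\{\pm1\}$. They all have $w$-value $w_\varepsilon M$, where

$$w_\varepsilon=x(p+2\varepsilon)+y(1-p+2\varepsilon).$$

By (2), two of these sets with $\Delta=\xi M$ have root similarity $1-(z'-z)^\alpha g_\varepsilon(\xi)$, where

$$g_\varepsilon(\xi)=\left(\frac{\xi}{w_\varepsilon-\omega\xi}\right)^\alpha.$$

Give the set $A_i\cup E_s\cup E'_{s'}$ the coefficient $ss'$, and put $\delta=2p(1-p)$. The quadratic form of the similarity matrix is nonnegative by Lemma 2.1. Pairs with the same index $i$ contribute at most $16N$, so

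$$0\le16N-4N(N-1)(z'-z)^\alpha\big[g_\varepsilon(\delta)-2g_\varepsilon(\delta+2\varepsilon)+g_\varepsilon(\delta+4\varepsilon)\big].$$

Letting $N\to\infty$ shows that the bracket is nonpositive. Since $w_0-\omega\delta\ge z'\delta>0$, the function $g_\varepsilon(\xi)$ is smooth near $(\varepsilon,\xi)=(0,\delta)$. Dividing by $4\varepsilon^2$ and letting $\varepsilon\to0$ gives $g_0''(\delta)\le0$. Differentiation yields

$$\frac{g_0''(\xi)}{g_0(\xi)}=\frac{\alpha w_0\,(\alpha w_0-w_0+2\omega\xi)}{\xi^2(w_0-\omega\xi)^2}.$$

Therefore

$$\alpha\le1-\frac{2\omega\delta}{w_0}=1-\frac{4\omega}{x/(1-p)+y/p}.$$

As $p\to\sqrt y/(\sqrt x+\sqrt y)$, the last denominator tends to $\kappa$. This proves $\alpha\le\beta$.

Now let $y=z=0$ and $|U|=n$. Distinct singletons never collide, so the $n$ events $h(U)=h(\{j\})$ are almost surely disjoint. Since $1-(1-S)^\alpha\ge\alpha S$, each has probability at least $\alpha x/(x+z'(n-1))$. Letting $n\to\infty$ gives $\alpha\le z'/x$. ∎

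## 5 An LSH from Random Parities

For $x=y$ we have $\beta=z'/x$. In this section we show that this bound is attained.

**Theorem 5.1.** *The root similarity $S^\alpha_{x,x,z,z'}$ is LSHable if and only if $z'\ge\alpha x$.*

The proof has two steps. We first expand the similarity at the critical exponent as a power series in $\rho$. We then assemble this series from the collision probabilities of random parities.

### 5.1 Coefficient Bounds

Let $0<\theta<1$, and put

$$a=\frac{\theta}{1+\theta},\qquad c=1-2a=\frac{1-\theta}{1+\theta},\qquad q=a^\theta.$$

The root similarity $S^\theta_{1,1,0,\theta}$ equals

$$F(\rho)=1-\left(\frac{\theta(1-\rho)}{(1+\rho)+\theta(1-\rho)}\right)^\theta=1-q\left(\frac{1-\rho}{1+c\rho}\right)^\theta. \tag{3}$$

Let $u\in(0,1)$ have the beta density $\varphi(u)=\frac{\sin\pi\theta}{\pi}u^{\theta-1}(1-u)^{-\theta}$, and set $r=\frac{\theta-u}{\theta+u}\in(-c,1)$.

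**Lemma 5.2.** *On $[-1,1]$ we have $F(\rho)=\sum_{k\ge0}F_k\rho^k$, where all $F_k\ge0$ and*

$$F_k=\mathbf E\Big[\tfrac{1-r^2}{2}\,r^{k-1}\Big]\qquad(k\ge1).$$

*Furthermore,*

$$F_1=2aq,\qquad F_2=0,\qquad F_4=\tfrac23ca^2q,\qquad \sum_{k\ge4\text{ even}}F_k=q-\tfrac12.$$

*Proof.* Euler's integral gives $\mathbf E[1/(1+uQ)]=(1+Q)^{-\theta}$ for $Q\ge0$. Taking $Q=\frac{1+\rho}{\theta(1-\rho)}$, we obtain

$$F(\rho)=\mathbf E\left[\frac{1-r}{2}\cdot\frac{1+\rho}{1-r\rho}\right],$$

which also holds at $\rho=1$. We may expand term by term, because $\sum_{k\ge1}\frac{1-r^2}{2}|r|^{k-1}\le1$. This gives the formula for $F_k$.

Since $\theta(1+c)=1-c$, equation (3) implies $(1-\rho)(1+c\rho)F'=(1-c)(1-F)$. Differentiating gives $(1-\rho)(1+c\rho)F''=2c\rho F'$. Comparing coefficients,

$$(k+2)F_{k+2}=k\big((1-c)F_{k+1}+cF_k\big)\qquad(k\ge0).$$

We have $F_0=1-q$ and $F_1=(1-c)q$. The recurrence now gives nonnegativity and the values of $F_2$ and $F_4$. Finally, $F(1)=1$ and $F(-1)=0$, so the even coefficients sum to $1/2$. ∎

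In our construction, each even power of $\rho$ uses up part of the linear coefficient $F_1$. For small $\theta$ there is too little of it, and the contribution of small $u$ must be treated separately. Write $\mathbf E[Y;\mathcal E]$ for $\mathbf E[Y\mathbf 1_{\mathcal E}]$. For a threshold $u_0$ and $k\ge1$, define

$$P_k=\mathbf E\Big[\tfrac{1-r^2}{2}r^{k-1};\,u\le u_0\Big],\qquad R_k=F_k-P_k,\qquad \varepsilon=\mathbf E[1-r;\,u\le u_0].$$

**Lemma 5.3.** *There is $u_0\in[0,\theta^2)$ such that*

1. *$R_k\ge0$ for all even $k\ge4$, and*
2. *$\varepsilon+\sum_{k\ge4\text{ even}}R_k\le F_1$.*

*Proof.* If $\theta\ge1/5$, take $u_0=0$. The first claim follows from Lemma 5.2, and the second is equivalent to $qc\le1/2$. Both $q=(1+1/\theta)^{-\theta}$ and $c$ decrease with $\theta$. At $\theta=1/5$ we have $q=6^{-1/5}<3/4$ and $c=2/3$, as required.

Now let $\theta<1/5$ and take $u_0=a^2/5$. Then $u_0^\theta=q^25^{-\theta}$. Using $1-r\le2u/\theta$ and $(1-u_0)^{-\theta}\le2^\theta\le1+\theta$, we get

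$$\varepsilon\le2(1+\theta)\int_0^{u_0}u^\theta\,du=2u_0^{1+\theta}\le\tfrac25a^2q^2. \tag{4}$$

Since $P_4\le\varepsilon$ and $F_4\ge\frac49a^2q$, it follows that $R_4\ge0$.

For larger even $k$, substitute $u\mapsto\theta^2/u$ in the range $u>\theta$. This substitution changes $r$ to $-r$ and preserves the measure $du/u$. Hence

$$R_k=\int_{u_0}^{\theta}\frac{1-r^2}{2}\,r^{k-1}\varphi^*(u)\,\frac{du}{u},$$

where

$$\varphi^*(u)=\begin{cases}u\varphi(u),&u<\theta^2,\\ u\varphi(u)-\frac{\theta^2}{u}\varphi\big(\frac{\theta^2}{u}\big),&\theta^2<u<\theta.\end{cases}$$

In the first range, $r>c$ and $\varphi^*\ge0$. In the second, $0<r<c$, and $\varphi^*\le0$ because $u\varphi(u)$ is increasing. Thus $r^{k-4}\varphi^*\ge c^{k-4}\varphi^*$ throughout, and $R_k\ge c^{k-4}R_4\ge0$.

For the second claim, note that

$$\sum_{k\ge4\text{ even}}P_k=\tfrac12\mathbf E[r^3;\,u\le u_0]\ge\tfrac12\Pr[u\le u_0]-\tfrac32\varepsilon.$$

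Since $\ln5+\pi^2/30<2$, we also have

$$\Pr[u\le u_0]\ge\frac{\sin\pi\theta}{\pi\theta}\,u_0^\theta\ge q^2\Big(1-\frac{\pi^2\theta^2}{6}\Big)(1-\theta\ln5)\ge q^2(1-2\theta).$$

Combining these bounds with $q-\frac12\le q^2/2$ and (4) gives

$$\varepsilon+\sum_{k\ge4\text{ even}}R_k\le\frac{q^2}{2}-\frac{q^2}{2}(1-2\theta)+\frac52\varepsilon\le q^2(\theta+a^2)\le q\theta(1+\theta).$$

This is at most $F_1=2q\theta/(1+\theta)$, because $(1+\theta)^2<2$. ∎

### 5.2 The Hash Family

Sample $k$ items independently and uniformly from $U$, and hash $A$ to the parity of the number of samples that lie in $A$. The collision probability is $(1+\rho^k)/2$. Mixing with a constant hash function shows that

$$1+\lambda\rho^k\in\mathcal C\qquad(k\ge1,\ 0\le\lambda\le1). \tag{5}$$

*Proof of Theorem 5.1.* Necessity is Theorem 4.1. For sufficiency, put $\theta=z'/x$. We may assume $z=0$.

If $\theta\ge1$, then $S_{x,x,0,z'}=H/(\theta-(\theta-1)H)$ with $H=(1+\rho)/2$. This is a power series in $H$ with nonnegative coefficients, so it is LSHable, and so are all its roots.

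Let $\theta<1$. By Lemma 2.1 it suffices to show $F(\rho)\in\mathcal C$. For $|X|<1$ we have the identity

$$2+\frac{X^3}{1-X}=(1+X^5)+(1+X^3)(1+X^6)\prod_{i\ge2}\big(1+X^{2^i}\big). \tag{6}$$

Indeed, the second summand is $(1+X^3+X^6+X^9)/(1-X^4)$, which contains every exponent except $1$, $2$ and $5$ exactly once. By (5), the kernel (6) lies in $\mathcal C$ whenever $X=r\rho$ with $0\le r<1$.

Choose $u_0$ by Lemma 5.3, and define

$$W(\rho)=(1+\rho)\left(\mathbf E\left[\frac{1-r}{2}\Big(2+\frac{(r\rho)^3}{1-r\rho}\Big);\,u\le u_0\right]+\sum_{k\ge4\text{ even}}R_k\big(1+\rho^{k-1}\big)\right).$$

Since $r>0$ for $u\le u_0$, we have $W\in\mathcal C$. The power series of $W$ converges absolutely on $[-1,1]$, and its coefficients satisfy the following.

- $W_2=0=F_2$, and $W_k=P_k+R_k=F_k$ for even $k\ge4$.
- $W_1=\varepsilon+\sum_{k\ge4\text{ even}}R_k\le F_1$.
- $W_k\le P_k+R_{k+1}\le P_k+R_k=F_k$ for odd $k\ge3$. Here $R_{k+1}\le R_k$ holds because $r^k\le r^{k-1}$ for odd $k$.

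Since $F(-1)=W(-1)=0$, the constant term of $F-W$ is the sum of its odd coefficients. Therefore

$$F=W+\sum_{k\text{ odd}}(F_k-W_k)(1+\rho^k)\in\mathcal C.\qquad ∎$$

**Remark 5.4.** For $1/5\le\theta<1$ we chose $u_0=0$, so the hash value at the optimal exponent consists of at most two parities. Given the shared random choices, it can be maintained under insertions and deletions with two bits per item set. This applies to the square root of the distance of the Sokal–Sneath coefficient $S_{2,2,0,1}$.

## 6 An LSH from Labelled Min-Hashing

We now turn to $y=0$; the case $x=0$ follows by taking complements. Put $\theta=z'/x$, so that $\beta=4\theta-1$.

**Theorem 6.1.** *The similarity $S_{x,0,z,z'}$ has an LSHable root if and only if $\theta>1/4$. In that case $\alpha_0(\theta)\le\alpha^*\le\min\{1,4\theta-1\}$, where*

$$\alpha_0(\theta)=\begin{cases}\min\left\{\dfrac{4\theta-1}{3},\dfrac12\right\},&\frac14<\theta\le\frac23,\\[2mm] 1\Big/\log_2\dfrac{2\theta}{2\theta-1},&\frac23<\theta<1,\\[2mm] 1,&\theta\ge1.\end{cases}$$

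The two bounds differ by a factor of at most $3$. Condition $(\star)$ allows only $\alpha\le2\theta-1$, and $\alpha_0(\theta)>2\theta-1$ for all $1/4<\theta<1$. In the middle range, this is the inequality $\log_2(1+v)<v$ for $v=1/(2\theta-1)>1$.

We first give a hashing scheme that takes an auxiliary distance $d\in\mathcal M$ as a parameter. We then solve for the $d$ that produces the root similarity, and prove that it lies in $\mathcal M$.

### 6.1 The Hash Family

**Lemma 6.2.** *For every $d\in\mathcal M$, the kernel $\dfrac{t}{2-t+d}$ has an LSH.*

*Proof.* By Lemma 2.1, the kernel $\sigma=1/(1+d/2)$ has an LSH. We may assume that it chooses among finitely many functions $g_1,\dots,g_N$, with positive probabilities $p_1,\dots,p_N$. Replace $A$ by the labelled set

$$\tilde A=\{(j,i,g_i(A)):j\in A,\ 1\le i\le N\},$$

in which a triple with middle entry $i$ has weight $p_i$. Then $\tilde A$ has weight $|A|$, and $\tilde A\cap\tilde B$ has weight $\sigma(A,B)|A\cap B|$.

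Give every possible triple an independent exponential variable whose rate is its weight. Hash $A$ to the triple of $\tilde A$ with the smallest variable, and give the empty set a value of its own. Two nonempty sets collide exactly when the minimum over $\tilde A\cup\tilde B$ is attained in $\tilde A\cap\tilde B$. This has probability

$$\frac{\sigma|A\cap B|}{|A|+|B|-\sigma|A\cap B|}=\frac{\sigma t}{2-\sigma t}=\frac{t}{2-t+d}.$$

The last expression is also correct when a set is empty. ∎

This already answers the question about the Sørensen–Dice coefficient.

**Corollary 6.3.** *The similarity $1-\left(\dfrac{|A\triangle B|}{|A|+|B|}\right)^{1/3}$ is LSHable.*

*Proof.* Let $v=(1-t)^{1/3}$ and $d=v+v^2-v^3\ge0$. Then

$$\frac{t}{2-t+d}=\frac{1-v^3}{1+v+v^2}=1-v,$$

so it remains to show $d\in\mathcal M$. We have

$$d^2=(1-t)^{2/3}+2(1-t)-(1-t)^{4/3}-2(1-t)^{5/3}+(1-t)^2.$$

The coefficient of $t$ is $0$, and that of $t^2$ is $-4/9$. For $k\ge3$, each of the three terms with a fractional exponent contributes negatively to the coefficient of $t^k$. Since $d^2$ vanishes at $t=1$, it has the form $\sum a_k(1-t^k)$ with summable $a_k\ge0$. Lemma 2.1(4) applies. ∎

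### 6.2 Coefficient Bounds

For general $\theta$ we read off the coefficients from a contour integral. Let $0<\alpha<1$. For $\zeta\in\mathbb C\setminus[-1,1]$, define

$$V(\zeta)=\Big(\frac{\zeta-1}{\zeta+1}\Big)^\alpha,\qquad Z(\zeta)=\frac{1+V(\zeta)}{1-V(\zeta)},$$

using the principal branch. The function $Z$ is analytic off $[-1,1]$ and bounded near this segment. At infinity,

$$Z(\zeta)=\coth\big(\alpha\operatorname{artanh}(1/\zeta)\big)=\frac{\zeta}{\alpha}-\frac{1-\alpha^2}{3\alpha\zeta}+O(\zeta^{-3}). \tag{7}$$

At a point $\xi=\tanh(\lambda/2)$ of the segment, $V(\xi\pm i0)=e^{-\alpha\lambda\pm i\pi\alpha}$. Hence $Z(\xi\pm i0)=\chi(\xi)\pm i\nu(\xi)$, where

$$\chi(\xi)=\frac{\sinh\alpha\lambda}{\cosh\alpha\lambda-\cos\pi\alpha},\qquad \nu(\xi)=\frac{\sin\pi\alpha}{\cosh\alpha\lambda-\cos\pi\alpha}.$$

The function $\chi$ is odd. The function $\nu$ is even, positive and decreasing in $|\xi|$, so it is a nonnegative mixture of indicators of symmetric intervals. Thus, for continuous $f$,

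$$\int_{-a}^af(\xi)\,d\xi\ge0\ \text{ for all }a\in(0,1]\quad\Longrightarrow\quad\int_{-1}^1f(\xi)\nu(\xi)\,d\xi\ge0. \tag{8}$$

For a parameter $c\in(-1,1)$, put

$$m=\frac{1-c}{2},\qquad \ell=\frac{1+c}{2},\qquad s=m+\ell\zeta.$$

The segment $[-1,1]$ in $\zeta$ becomes $[-c,1]$ in $s$. With $X=1/s$, we have

$$F(X):=1-\Big(\frac{1-X}{1+cX}\Big)^\alpha=\frac{2}{1+Z(\zeta)}. \tag{9}$$

Finally, suppose that $\Phi(s)$ is analytic off $[-c,1]$ and bounded near this segment, with complex conjugate boundary values on its two sides. Shrinking a large circle onto the segment gives the Laurent coefficients of $\Phi$ at infinity:

$$[s^{-j-1}]\,\Phi=-\frac1\pi\int_{-c}^1s^j\operatorname{Im}\Phi(s+i0)\,ds\qquad(j\ge0). \tag{10}$$

**Lemma 6.4.** *Let $\alpha\le1/2$ and $\gamma=\frac{2\alpha}{1-\cos\pi\alpha}-1$. Then $\gamma\ge0$, and $\chi(\xi)-\xi\ge\gamma\,\xi(1-\xi^2)$ for $0\le\xi<1$.*

*Proof.* By concavity, $\cos\pi\alpha\ge1-2\alpha$, so $\gamma\ge0$. We have

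$$\chi(\xi)-\xi=\frac{\cos\pi\alpha\,\sinh\frac\lambda2-\sinh\big((1-2\alpha)\frac\lambda2\big)}{(\cosh\alpha\lambda-\cos\pi\alpha)\cosh\frac\lambda2}.$$

Recall that $\sinh(bv)\le b\sinh v$ for $0\le b\le1$ and $v\ge0$. The numerator is therefore at least $\gamma(1-\cos\pi\alpha)\sinh\frac\lambda2$. The same inequality, together with $\alpha\le\sin\frac{\pi\alpha}{2}$, gives

$$\cosh\alpha\lambda-\cos\pi\alpha=2\sinh^2\tfrac{\alpha\lambda}{2}+2\sin^2\tfrac{\pi\alpha}{2}\le(1-\cos\pi\alpha)\cosh^2\tfrac\lambda2.$$

The claim follows from $\sinh\frac\lambda2\big/\cosh^3\frac\lambda2=\xi(1-\xi^2)$. ∎

The next lemma contains the main estimate.

**Lemma 6.5.** *Let $\frac14<\theta\le\frac23$, $\alpha=\alpha_0(\theta)$, $c=\frac1{2\theta}-1$ and $\eta=\frac1\theta-1$. Then, for all integers $j\ge0$,*

$$\int_{-1}^1(m+\ell\xi)^j\big[\chi(\xi)-\xi+\eta(1-\xi)\big]\nu(\xi)\,d\xi\ \ge\ 0.$$

*Proof.* Let $\phi(\xi)=(m+\ell\xi)^j$. The polynomial $\phi(\xi)-\phi(-\xi)$ has nonnegative coefficients. Pairing $\xi$ with $-\xi$ and using Lemma 6.4, we see that replacing $\chi(\xi)-\xi$ by $\gamma\xi(1-\xi^2)$ does not increase the integral. By (8), it now suffices to prove $\gamma I_1+\eta I_2\ge0$ for all $a\in(0,1]$, where

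$$I_1=\int_0^a\big(\phi(\xi)-\phi(-\xi)\big)\xi(1-\xi^2)\,d\xi\ge0,\qquad I_2=\int_{-a}^a\phi(\xi)(1-\xi)\,d\xi.$$

Put $p=\ell a+m\le1$ and $p'=\ell a-m$. If $j$ is even or $p'\le0$, then $I_2\ge0$. So assume that $j$ is odd and $p'>0$. Then $p'\le cp$, and

$$\ell^2I_2=\int_{-p'}^ps^j(1-s)\,ds=\frac{p^{j+1}-p'^{\,j+1}}{j+1}-\frac{p^{j+2}+p'^{\,j+2}}{j+2}. \tag{11}$$

*Case $\theta\ge1/3$.* Here $c\le1/2$, so $p'\le p/2\le1/2$. Equation (11) gives

$$\ell^2I_2\ge\frac{p^{j+1}}{(j+1)(j+2)}\Big(1-\frac{3j+5}{2^{j+2}}\Big)\ge0.$$

*Case $\theta<1/3$.* Put $\mu=m/\ell=4\theta-1=3\alpha<1/3$. Restrict the integral in (11) to $[-p',p']$, and use $p'/\ell=a-\mu\le a(1-\mu)$. This gives

$$I_2\ge-\frac{2a^2(1-\mu)^2p'^{\,j}}{j+2}.$$

For $0\le\xi\le a$ we have $\phi(\xi)-\phi(-\xi)\ge(\xi/a)^j(p^j+p'^{\,j})$ and $1-\xi^2\ge1-(\xi/a)^2$. Hence

$$I_1\ge\frac{2a^2(p^j+p'^{\,j})}{(j+2)(j+4)}.$$

It therefore suffices to show

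$$\gamma(1+c^{-j})\ge\eta(1-\mu)^2(j+4). \tag{12}$$

We use three bounds.

- Since $c=\frac{1-\mu}{1+\mu}\le e^{-2\mu}$, and $1+e^v\ge2+v+\frac{v^2}{2}\ge\frac32+2v$ for $v\ge0$, we have $1+c^{-j}\ge\frac32+4j\mu$.
- Since $1-\cos\pi\alpha\le\pi^2\alpha^2/2$, we have $\gamma\ge\frac{12}{\pi^2\mu}-1\ge\frac{6(1-\mu)}{5\mu}$.
- Since $\mu\le1/3$, we have $\eta=\frac{3-\mu}{1+\mu}\le3(1-\mu)$.

Thus (12) follows from

$$\frac{9}{5\mu}+\frac{24}{5}j\ \ge\ 12(1-\mu)^2+3(1-\mu)^2j.$$

This holds term by term, because $\mu(1-\mu)^2\le\frac4{27}<\frac3{20}$. ∎

*Proof of Theorem 6.1.* Theorem 4.1 gives the upper bound, and it excludes every root when $\theta\le1/4$. It remains to construct an LSH for $z=0$ and $\alpha=\alpha_0(\theta)$.

*Case $\frac14<\theta\le\frac23$.* With $c=\frac1{2\theta}-1$ we have $D=\frac{1-t}{1+ct}$. So the root similarity is $F(t)$, with $F$ as in (9). Define

$$d(t)=\frac{t}{F(t)}-2+t,$$

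extended analytically to $t=0$. Then $F=t/(2-t+d)$, so by Lemma 6.2 it suffices to show $d(t)\in\mathcal M$.

Let $\psi=4d^2=\sum_k\psi_kt^k$. This function is analytic for $|t|<1$ and tends to $0$ as $t\uparrow1$. We claim that $\psi_k\le0$ for all $k\ge1$.

Put $s=1/t$, and recall that $\ell=\frac1{4\theta}$ and $\eta=4\ell-1$. Equation (9) gives

$$2d=tZ+3t-4=t\,G,\qquad\text{where }G=Z(\zeta)-\zeta+\eta(1-\zeta).$$

For $k\ge3$, the coefficient $\psi_k$ is the coefficient of $s^{2-k}$ in $G^2$. On the upper side of the segment,

$$\operatorname{Im}G^2=2\nu(\xi)\big[\chi(\xi)-\xi+\eta(1-\xi)\big].$$

Hence $\psi_k\le0$ by (10) and Lemma 6.5, with $j=k-3$.

For the two remaining coefficients, (7) gives $2d=d_0-d_1t-d_2t^2+O(t^3)$, where

$$d_0=4\Big(\frac\theta\alpha-1\Big)>0,\qquad d_1=\frac{4\theta-1}{\alpha}-3\ge0,\qquad d_2=\frac{1-\alpha^2}{12\alpha\theta}>0.$$

So $\psi_1=-2d_0d_1\le0$ and $\psi_2=d_1^2-2d_0d_2$. If $\theta\le5/8$, then $d_1=0$. Otherwise $\alpha=1/2$, and we have $d_0\ge1$, $d_1\le1/3$ and $d_2\ge3/16$. In both cases $\psi_2<0$, which proves the claim.

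By monotone convergence, $\psi_0=\sum_{k\ge1}|\psi_k|$, and so $\psi=\sum_{k\ge1}|\psi_k|(1-t^k)$. In particular, $d$ has no zero in $[0,1)$. Since $d(0)>0$, we have $2d=\sqrt\psi$ on $[0,1]$. Lemma 2.1(4) gives $d\in\mathcal M$.

*Case $\frac23<\theta<1$.* We now expand in the Jaccard index. With $c=\frac1\theta-1\in(0,\frac12)$ we have $D=\frac{1-J}{1+cJ}$, so the root similarity is $F(J)$. Put $s=1/J$. Since $t=2/(1+s)$, the required auxiliary distance is

$$d=\frac{t}{F(J)}-2+t=\frac{1+Z(\zeta)-2s}{1+s}.$$

The exponent $\alpha$ was chosen so that $\big(\frac{2}{1-c}\big)^\alpha=2$, that is, $F(-1)=-1$. Hence the numerator vanishes at $s=-1$. So $d$ is analytic off $[-c,1]$, and it is bounded at infinity. By (10), the coefficient of $J^{j+1}$ in $d$ is

$$-\frac1\pi\int_{-c}^1\frac{s^j}{1+s}\,\nu\Big(\frac{s-m}{\ell}\Big)\,ds.$$

We apply (8), with $p=\ell a+m$ and $p'=\ell a-m$ as before. The integral of $s^j/(1+s)$ over $[-p',p]$ is clearly nonnegative if $j$ is even or $p'\le0$. Otherwise $0<p'\le p/2\le1/2$ and $j\ge1$, so the integral is at least

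$$\frac1{j+1}\Big(\frac{p^{j+1}}{2}-2p'^{\,j+1}\Big)\ge0.$$

Thus all nonconstant coefficients of $d$ are nonpositive. Since $d\to0$ as $J\uparrow1$, we obtain $d=\sum_{k\ge1}a_k(1-J^k)$ with summable $a_k\ge0$. Each $J^k$ has an LSH, so $d\in\mathcal M$, and Lemma 6.2 applies.

*Case $\theta\ge1$.* The similarity itself is $J/(\theta-(\theta-1)J)$, a power series in $J$ with nonnegative coefficients. ∎

Applying Theorems 4.1, 5.1 and 6.1 to some specific similarities gives the following.

**Corollary 6.6.** *The largest LSHable exponents satisfy the bounds in the last column.*

| Similarity | Parameters | Exponents allowed by $(\star)$ | Largest exponent |
|---|---|---|---|
| Sokal–Sneath | $S_{2,2,0,1}$ | none | $\alpha^*=1/2$ |
| Sørensen–Dice | $S_{2,0,0,1}$ | none | $1/3\le\alpha^*\le1/2$ |
| Jaccard, intersection weighted by 3 | $S_{3,0,0,1}$ | none | $1/9\le\alpha^*\le1/3$ |
| Jaccard, intersection weighted by 4 | $S_{4,0,0,1}$ | none | no LSHable root |

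## 7 General Weights and Dynamic Streams

For arbitrary $x$ and $y$, Theorem 4.1 has the following partial converses.

**Theorem 7.1.**

1. *Let $\beta>0$ and $b=\min\{\beta,1\}$. If $z'-z\le\kappa\beta\,4^{-1-1/b}$, then $b/2\le\alpha^*\le b$. Consequently, $S_{x,y,z,z'}$ has an LSHable root for some $z<z'$ if and only if $4z'>(\sqrt x-\sqrt y)^2$.*
2. *If $4z'>x+y$, then $\alpha^*\ge\alpha_0\big(\frac{z'}{x+y}\big)>0$ for every $z$.*

*Proof.* (1) Let $u_A\in\mathbb R^U$ have entries $\sqrt x$ on $A$ and $-\sqrt y$ elsewhere. Then $\|u_A\|^2=w(A)$ and $\|u_A-u_B\|^2=\kappa\Delta$. Let $T$ be the corresponding kernel of Lemma 2.1(4). By (2),

$$1-S_{x,y,z,z'}=\frac{4(z'-z)}{\kappa\beta}\,\hat D,\qquad\text{where }\hat D=\frac{\beta(1-T)}{(1+T)+\beta(1-T)}\in[0,1].$$

The kernel $K=1-\hat D^{\,b}$ is a power series in $T$ with nonnegative coefficients. For $\beta<1$ this is Lemma 5.2. For $\beta\ge1$ it follows from $K=\frac{1+T}{(1+\beta)-(\beta-1)T}$. Thus $K$ is positive semidefinite with unit diagonal, and so is

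$$\cos\Big(\frac\pi2\sqrt{1-K}\Big)=\prod_{j\ge1}\Big(1-\frac{1-K}{(2j-1)^2}\Big).$$

This kernel is the Gram matrix of unit vectors whose pairwise angles are $\frac\pi2\hat D^{\,b/2}$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ [3]. Hence $1-\frac12\hat D^{\,b/2}$ has an LSH.

The assumption on $z$ says that $\big(\frac{4(z'-z)}{\kappa\beta}\big)^{b/2}\le\frac12$. Lemma 2.1(2) therefore gives $\alpha^*\ge b/2$. The upper bound and the "only if" statement follow from Theorem 4.1.

(2) For integers $x$ and $y$, map $A$ to

$$\tilde A=\big(A\times\{1,\dots,x\}\big)\cup\big(\overline A\times\{x+1,\dots,x+y\}\big).$$

Then $S_{x,y,0,z'}(A,B)=S_{x+y,0,0,z'}(\tilde A,\tilde B)$, and Theorem 6.1 applies. Scaling covers all weights for which $x/(x+y)$ is rational. The remaining weights follow by approximation with $x+y$ fixed, since $\mathcal C$ is closed. ∎

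**Remark 7.2.** Theorem 4.5 of [1] states that the distance of every LSHable root similarity can be $(1\pm\varepsilon)$-approximated in a dynamic stream. Its proof uses the necessity of $(\star)$, but the statement remains true, even without LSHability.

Maintain $|A|$ and $|B|$ exactly, and estimate $\Delta$ within a factor of $1\pm\varepsilon'$ using an $\ell_0$ sketch [13]. Since $Den(A,B)\ge z'\Delta$, substituting this estimate into (2) gives the denominator with relative error at most $\varepsilon'|\omega|/z'$. For fixed weights, a suitable $\varepsilon'=\Theta(\varepsilon)$ therefore approximates $\big((z'-z)\Delta/Den(A,B)\big)^\alpha$ within a factor of $1\pm\varepsilon$.

## 8 Conclusion

Taking roots makes many more set similarities hashable than $(\star)$ allows. For $x=y$ we determined all LSHable root similarities. For $y=0$ we determined which similarities have an LSHable root, and found the largest exponent up to a factor of $3$.

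Three questions remain open. The first is the exact exponent for $y=0$, and in particular whether the cube root is optimal for the Sørensen–Dice coefficient. The second is whether a hashable root exists for small $z$ when $x$ and $y$ are positive and distinct and $(\sqrt x-\sqrt y)^2<4z'\le x+y$. The third is efficiency: Section 6 proves that the hash families exist, but gives no bound on the time needed to evaluate them.

## References

[1] M. Bury, C. Schwiegelshohn and M. Sorella. Similarity search for dynamic data streams. arXiv:1605.03949. Theorems 4.4 and 4.5 and Remark 4.6 appear in an earlier version as Theorems 3 and 4 and Remark 1.

[2] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[3] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[4] F. Chierichetti and R. Kumar. LSH-preserving functions and their applications. *Journal of the ACM* 62(5), 2015.

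[5] F. Chierichetti, R. Kumar, A. Panconesi and E. Terolli. On the distortion of locality sensitive hashing. *SIAM Journal on Computing* 48(2), 2019.

[6] F. Chierichetti, M. Giacchini, R. Kumar and E. Tani. On the LSH distortion of Ulam and Cayley similarities. arXiv:2605.11921, 2026.

[7] M. Berman and M. B. Blaschko. Supermodular locality sensitive hashes. arXiv:1807.06686, 2018.

[8] J. C. Gower and P. Legendre. Metric and Euclidean properties of dissimilarity coefficients. *Journal of Classification* 3, 1986.

[9] I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal* 9, 1942.

[10] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[11] E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing* 30(2), 2000.

[12] R. Sunkara, S. Y. R. Sathinapalli, A. Subedi, O. Durowoju, S. Pokharel and S. Puri. PUCS MinHash: Product-union consistent sampling for product Jaccard similarity estimation. arXiv:2612.38366, 2026.

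[13] D. M. Kane, J. Nelson and D. P. Woodruff. An optimal algorithm for the distinct elements problem. *PODS*, 2010.

[14] L. Devroye. A triptych of discrete distributions related to the stable law. *Statistics & Probability Letters* 18, 1993.
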